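# A SHORT PROOF OF THE EFFICIENCY OF AIC FOR SAME-REALIZATION PREDICTIONS

Claude

*Autonomous unpublished manuscript*

Suppose that the next value of an infinite-order autoregressive [AR($\infty$)] process is forecast by least squares, with the order and the coefficients both obtained from the series being forecast. Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] proved that AIC and four related criteria are asymptotically efficient for this problem. We give a short, self-contained proof of their theorem under its original assumptions. A spectral-norm bound lets us discard the inverse sample covariance matrix by the Cauchy–Schwarz inequality. One decoupling estimate in orthonormal coordinates then controls the prediction error, its increments in the order, and the selection criterion. The required negative moment bound and fixed-order risk formula are proved along the way, and a rate of convergence is obtained.

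## 1. Introduction

Shibata [13] showed that Akaike's information criterion (AIC) [1] selects an asymptotically optimal autoregressive order when the fitted model is used to forecast an independent copy of the observed series. The forecast of the observed series itself, called *same-realization prediction*, is harder to analyze, because the same data supply the order, the coefficients and the regressors. Ing and Wei ([9], Theorem 2) proved that AIC remains optimal in that setting.

Their proof passes through eight lemmas and an auxiliary theorem on the moments of the selected risk. It also imports two main results of a companion paper [8]: a negative moment bound for the sample covariance matrix and a uniform formula for the risk at a nonrandom order. Ing [7] extended the method to other criteria, starting from the same results. Jirak and Köstenberger [10] treated much more general processes, but for independent realizations. Huang, Ing and Yu [6] treated same-realization prediction with heteroscedastic errors, but for models of fixed dimension. We know of no earlier proof of the theorem that avoids the machinery of [8, 9], and the purpose of this paper is to give one.

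Let $x_1,\dots,x_n$ be observed from a stationary process satisfying

$$x_t+\sum_{i\ge1}a_ix_{t-i}=e_t, \tag{1.1}$$

where the $e_t$ are independent, not necessarily identically distributed, with mean $0$ and variance $\sigma^2>0$. The candidate orders are $1\le k\le K=K_n$. Put $N=n-K$ and $\mathbf x_t(k)=(x_t,\dots,x_{t-k+1})'$. Throughout, $\sum_t$ means $\sum_{t=K}^{n-1}$. Define

$$\hat R(k)=\frac1N\sum_t\mathbf x_t(k)\mathbf x_t'(k),\qquad \hat{\mathbf a}(k)=-\hat R^{-1}(k)\frac1N\sum_t\mathbf x_t(k)x_{t+1},$$

$$\hat x_{n+1}(k)=-\mathbf x_n'(k)\hat{\mathbf a}(k),\qquad \hat\sigma_k^2=\frac1N\sum_t\big(x_{t+1}+\mathbf x_t'(k)\hat{\mathbf a}(k)\big)^2 .$$

We study the mean-squared prediction error (MSPE) of $\hat x_{n+1}(\hat k)$ for a selected order $\hat k$.

As in [9], we show that $\hat k$ is close to the best nonrandom order and then compare the two forecasts. Three changes shorten the argument.

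First, the argument of [8, 9] uses a bound of order $K/\sqrt N$ for the error in $\hat R(K)$. With that bound, the Cauchy–Schwarz inequality removes $\hat R^{-1}$ from the forecast only when $K^3=o(n)$, so the matrix has to be decoupled from the latest observations. We use its nearly Toeplitz structure to get essentially $\sqrt{K/N}$. Cauchy–Schwarz then suffices for all admissible $K$.

Second, we orthonormalize the lags, so that a change of order only adds or deletes coordinates. A single estimate, Lemma 3, then does the work of three separate arguments: those for the fixed-order risk ([8], Theorem 3), the concentration of the quadratic form in the criterion ([9], Lemma 3) and the increments of the forecast ([9], Lemma 8).

Third, we never estimate $P(\hat k=k)$. A weighted union bound lets us substitute $\hat k$ directly into the fixed-order estimates, for all five criteria at once.

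Section 2 gives the assumptions and the fixed-order estimates, and Section 3 states the theorem. The proofs are in Section 4. Section 5 discusses the assumptions and records the sources of the individual arguments.

## 2. Preliminary results

We keep the numbering of the assumptions in [9]; our (K.1) is their (K.1)(b).

**(K.1)** $A(z)=1+\sum_{i\ge1}a_iz^i$ has no zero in $|z|\le1$, and $\sum_i i^{1/2}|a_i|<\infty$.

**(K.2)** There are $\alpha,\delta,C_0>0$ such that the distribution function $F_t$ of every $e_t$ satisfies $|F_t(x)-F_t(y)|\le C_0|x-y|^\alpha$ for $|x-y|<\delta$.

**(K.3)** $\sup_tE|e_t|^p<\infty$ for every $p\ge1$.

**(K.4)** $C_l\le K^{2+\delta_1}/n\le C_u$ for some $\delta_1,C_l,C_u>0$.

**(K.5)** Infinitely many $a_i$ are nonzero.

Let $\mathbf a(k)=(a_1(k),\dots,a_k(k))'$ minimize $E(x_{t+1}+\mathbf x_t'(k)\mathbf c)^2$ over $\mathbf c$, and put $a_i(k)=0$ for $i>k$. Define

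$$s_t(k)=\sum_{i\ge1}(a_i(k)-a_i)x_{t+1-i},\qquad \rho_k=Es_t^2(k),\qquad L_n(k)=\frac{k\sigma^2}{N}+\rho_k .$$

Thus $\rho_k$ is the quantity $\|\mathbf a-\mathbf a(k)\|_R^2$ of [9].

Rescaling the series preserves all our assumptions, the selected orders and the ratio in Theorem 1. We therefore take $\sigma=1$ except in the statement of that theorem, and write

$$\ell(k)=NL_n(k)=k+N\rho_k .$$

By (K.4) we can fix $\eta>0$ such that, for large $n$,

$$K\le\tau^2\sqrt N,\qquad\text{where }\tau=N^{-\eta}. \tag{2.1}$$

We always take $n$ large. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, $\|X\|_p=(E|X|^p)^{1/p}$, and $\mathcal F_t=\sigma(e_r:r\le t)$. Constants $C$ do not depend on $n$ or on orders, times and other such indices. For nonrandom $w$, we write

$$X=\mathcal O(w)$$

if, for every $p\ge2$, there are $C_p$ and $n_p$ such that $\|X\|_p\le C_pw$ for $n\ge n_p$, uniformly in all these indices. The plain symbol $O$ is used for nonrandom quantities.

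**Remark 1.** We collect some second-order facts. Wiener's theorem [17] says that an absolutely convergent power series with no zero in $|z|\le1$ has an absolutely convergent reciprocal. Hence $x_t=\sum_{j\ge0}b_je_{t-j}$, where $B(z)=\sum b_jz^j=1/A(z)$. The spectral density is bounded above and away from zero, so

$$C^{-1}\sum_jv_j^2\le E\Big(\sum_jv_jx_j\Big)^2\le C\sum_jv_j^2 . \tag{2.2}$$

In particular, $R(k)=E\hat R(k)$ and its inverse have bounded norms.

By (K.1), $\sum ja_j^2<\infty$. Since $\pi\sum jb_j^2$ is the integral of $|B'|^2=|A'|^2/|A|^4$ over the unit disc, also $\sum jb_j^2\le C\sum ja_j^2<\infty$.

The variable $s_t(k)$ is the residual of $x_{t+1}-e_{t+1}$ after projection on the coordinates of $\mathbf x_t(k)$. These projections are nested, so $\rho_k$ is nonincreasing and

$$E\,\mathbf x_t(k)s_t(k)=0,\qquad E(s_t(j)-s_t(k))^2=|\rho_j-\rho_k|. \tag{2.3}$$

By (2.2) and the minimizing property of a projection,

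$$\rho_k\le C\sum_{i>k}a_i^2\le \frac Ck,\qquad \sum_i|a_i(k)-a_i|\le C\sqrt{k\rho_k}+\sum_{i>k}|a_i|\le C. \tag{2.4}$$

Our first proposition concerns the sample covariance matrix.

**Proposition 1.** *Under (K.1)–(K.4), $\hat R(K)$ is almost surely invertible for large $n$, and*

$$\hat R(K)-R(K)=\mathcal O(\tau/\sqrt K), \tag{2.5}$$

$$\hat R^{-1}(K)=\mathcal O(1). \tag{2.6}$$

The second contains all that we need about nonrandom orders. Put

$$D(k)=\sqrt N\,\big(x_{n+1}-\hat x_{n+1}(k)-e_{n+1}\big),\qquad d(j,k)=|j-k|+N|\rho_j-\rho_k| .$$

**Proposition 2.** *Under (K.1)–(K.4), uniformly in $1\le j,k\le K$,*

$$\|D(k)\|_2=\sqrt{\ell(k)}\,(1+O(\tau)), \tag{2.7}$$

$$D(k)-D(j)=\mathcal O\Big(\sqrt{d(j,k)}+\tau\sqrt{\ell(j)}+\tau\sqrt{\ell(k)}\Big), \tag{2.8}$$

$$N\hat\sigma_k^2+2k=\sum_te_{t+1}^2+\ell(k)+\mathcal O\big(\sqrt{\ell(k)}\big). \tag{2.9}$$

## 3. The MSPEs of AIC and its variants

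With $\tilde\sigma_k^2=N\hat\sigma_k^2/(N-k)$, the five criteria are

$$\mathrm{AIC}(k)=\log\hat\sigma_k^2+\frac{2k}n,\qquad \mathrm{FPE}(k)=\frac{n+k}{n-k}\hat\sigma_k^2,\qquad S_n(k)=(N+2k)\hat\sigma_k^2,$$

$$\mathrm S_p(k)=\Big(1+\frac k{N-k-1}\Big)\tilde\sigma_k^2,\qquad \mathrm C_p(k)=N\hat\sigma_k^2-(N-2k)\tilde\sigma_K^2 .$$

Let $k^*=k_n^*$ minimize $L_n(k)$ over $1\le k\le K$, and put $\ell_*=\ell(k^*)$. The last assumption of [9] keeps $L_n$ from being too flat near its minimum.

**(K.6)** For each $\xi>0$ there are $\theta\in[0,1)$ and $\bar C>0$ such that, for large $n$,

$$(k^*)^\xi N\big(L_n(k)-L_n(k^*)\big)\ge\bar C\,|k-k^*|$$

whenever $1\le k\le K$ and $|k-k^*|\ge(k^*)^\theta$.

Examples with exponentially and algebraically decaying coefficients are given in [9], Section 3.

**Theorem 1.** *Assume (K.1)–(K.6), and let $\hat k$ minimize any one of the five criteria over $1\le k\le K$. Then*

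$$\lim_{n\to\infty}\frac{E\big(x_{n+1}-\hat x_{n+1}(\hat k)\big)^2-\sigma^2}{L_n(k_n^*)}=1. \tag{3.1}$$

*More precisely, $NL_n(k_n^*)\to\infty$, and the ratio is $1+O\big((NL_n(k_n^*))^{-\kappa}\big)$ for some $\kappa>0$.*

**Remark 2.** Assertion (3.1) is Theorem 2 of [9]. By (2.7), its denominator may be replaced by $\min_{k\le K}E(x_{n+1}-\hat x_{n+1}(k))^2-\sigma^2$. This gives asymptotic efficiency as defined in [9], Section 4.

## 4. Proofs

The inequalities of Hölder and Minkowski show that $\mathcal O$-bounds can be added, multiplied and raised to fixed positive powers. They also show that a vector with $k$ coordinates, each $\mathcal O(w)$, is $\mathcal O(w\sqrt k)$.

Burkholder's inequality [3], followed by Minkowski's, gives $\|\sum_r\zeta_r\|_p\le C_p(\sum_r\|\zeta_r\|_p^2)^{1/2}$ for martingale differences $\zeta_r$ and $p\ge2$. Hence, if $y_r=\mathcal O(w_r)$ is $\mathcal F_r$-measurable, (K.3) yields

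$$\sum_ry_re_{r+1},\quad \sum_ry_r(e_{r+1}^2-1)\ =\ \mathcal O\Big(\big(\textstyle\sum_rw_r^2\big)^{1/2}\Big). \tag{4.1}$$

In particular, a *linear form* $y=\sum_rc_re_r$ with nonrandom, square-summable coefficients is $\mathcal O(\|y\|_2)$.

**Lemma 1.** *Suppose that $X_k=\mathcal O(w_k)$, with $w_k>0$, for $k$ in a set of positive integers. For every fixed $\varepsilon>0$ there is a random variable $\Lambda=\mathcal O(1)$ such that $|X_k|\le\Lambda k^\varepsilon w_k$ for all these $k$ simultaneously.*

**Proof.** Take $\Lambda=\sup_k|X_k|/(k^\varepsilon w_k)$. For large $p$ we have $E\Lambda^p\le C_p^p\sum_{k\ge1}k^{-\varepsilon p}<\infty$, and the lower moments follow. $\square$

**Lemma 2.** *Assume (K.1) and (K.3). If $T$ is a set of $m$ integers and $y_t$, $t\in T$, are linear forms with $\|y_t\|_2\le w$, then*

$$\sum_{t\in T}(x_ty_t-Ex_ty_t)=\mathcal O(w\sqrt m).$$

**Proof.** Write $y_t=\sum_rc_{t,r}e_r$ and $h_{rs}=\sum_{t\in T}c_{t,r}b_{t-s}$, with $b_j=0$ for $j<0$. By (2.2),

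$$\sum_{r,s}h_{rs}^2=\sum_rE\Big(\sum_{t\in T}c_{t,r}x_t\Big)^2\le C\sum_r\sum_{t\in T}c_{t,r}^2\le Cmw^2 .$$

The centered sum equals

$$\sum_rh_{rr}(e_r^2-1)+\sum_r\Big(\sum_{s<r}(h_{rs}+h_{sr})e_s\Big)e_r .$$

Apply (4.1) to the inner sums and then to the two outer sums. To justify the rearrangement, first keep only $|r|,|s|\le M$ and then let $M\to\infty$; the truncated linear forms converge in every $L^p$. $\square$

**Proof of Proposition 1.** *Proof of (2.5).* For $|h|<K$, put

$$g_h=\frac1N\sum_t\big(x_tx_{t-|h|}-Ex_tx_{t-|h|}\big),\qquad G=(g_{i-j})_{0\le i,j<K}.$$

The $(i,j)$ entry of $\hat R(K)-R(K)$ is the sum defining $g_{i-j}$ with its range shifted by $\min(i,j)<K$. By Lemma 2, applied to the two ends of the range, the two differ by $\mathcal O(\sqrt K/N)$. Bounding the spectral norm by the Frobenius norm gives

$$\hat R(K)-R(K)-G=\mathcal O(K^{3/2}/N)=\mathcal O(\sqrt{K/N}).$$

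The matrix $G$ is a principal submatrix of the symmetric circulant of size $2K-1$ whose entries are $g_{i-j}$, with the subscript read modulo $2K-1$. The eigenvalues of this circulant are

$$\sum_{|h|<K}g_h\cos(h\lambda_j),\qquad \lambda_j=\frac{2\pi j}{2K-1},\quad 1\le j\le2K-1 .$$

Each has the form $N^{-1}\sum_t(x_ty_t-Ex_ty_t)$, where $y_t=\sum_{|h|<K}\cos(h\lambda_j)x_{t-|h|}$ satisfies $\|y_t\|_2\le C\sqrt K$ by (2.2). Each is therefore $\mathcal O(\sqrt{K/N})$ by Lemma 2. Lemma 1 now gives $G=\mathcal O(N^\eta\sqrt{K/N})$. Since $N^\eta\sqrt{K/N}\le\tau/\sqrt K$ by (2.1), this proves (2.5).

*Proof of (2.6).* Let $X$ be the $N\times K$ matrix with rows $\mathbf x_t'(K)$, and let $\mu=\min_{|v|=1}|Xv|$. We first show that $1/\mu=\mathcal O(n)$.

Fix $0<\varepsilon\le1/n$ and a unit vector $v=(v_0,\dots,v_{K-1})'$, and write $v'\mathbf x_t(K)=\sum_{i\ge0}c_ie_{t-i}$. Then $v_j=\sum_{i=0}^ja_{j-i}c_i$, with $a_0=1$. Since some $|v_j|\ge K^{-1/2}$, there is $i<K$ with $|c_i|\ge1/(C\sqrt K)$. Given all innovations except $e_{t-i}$, the event $|v'\mathbf x_t(K)|\le2\varepsilon$ confines $e_{t-i}$ to an interval of length at most $C\varepsilon\sqrt K\le C\varepsilon^{3/4}$. Thus (K.2) gives, for large $n$,

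$$P\big(|v'\mathbf x_t(K)|\le2\varepsilon\mid\mathcal F_{t-K}\big)\le\varepsilon^{\alpha/2}.$$

Conditioning successively at $t=K,2K,\dots,HK$, where $H=\lfloor(n-1)/K\rfloor$, we obtain $P(|Xv|\le2\varepsilon)\le\varepsilon^{\alpha H/2}$.

By volume comparison ([14], Corollary 4.2.13), the unit sphere has an $\varepsilon^2$-net with at most $(3/\varepsilon^2)^K\le\varepsilon^{-3K}$ points. If $\mu\le\varepsilon$ and $|X|\le1/\varepsilon$, then $|Xv|\le2\varepsilon$ at some point of the net. Now $H/K\to\infty$ and $X=\mathcal O(\sqrt{NK})=\mathcal O(n)$. Hence, for every $q$ and all $n\ge n_q$,

$$P(\mu\le\varepsilon)\le\varepsilon^{\alpha H/2-3K}+P(|X|>1/\varepsilon)\le C_q(n\varepsilon)^q,\qquad 0<\varepsilon\le1/n .$$

So $\mu>0$ almost surely, $1/\mu=\mathcal O(n)$, and $|\hat R^{-1}(K)|=N/\mu^2=\mathcal O(n^3)$.

Finally, let $c>0$ be a uniform lower bound for the eigenvalues of $R(K)$, and put $\Delta=|\hat R(K)-R(K)|=\mathcal O(N^{-\eta})$. Distinguishing the cases $\Delta\le c/2$ and $\Delta>c/2$, we get

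$$|\hat R^{-1}(K)|\le 2/c+|\hat R^{-1}(K)|\,(2\Delta/c)^{3/\eta}=\mathcal O(1+n^3N^{-3})=\mathcal O(1).\qquad\square$$

We now change coordinates. Let $u_{t,1},\dots,u_{t,K}$ be the Gram–Schmidt orthonormalization in $L^2$ of $x_t,\dots,x_{t-K+1}$. Then

$$\mathbf u_t(k)=(u_{t,1},\dots,u_{t,k})'=U_k\mathbf x_t(k),$$

where $U_k$ is nonrandom, does not depend on $t$, and satisfies $U_k'U_k=R^{-1}(k)$. In particular $|U_k|,|U_k^{-1}|\le C$. The matrix $\Gamma_k=N^{-1}\sum_t\mathbf u_t(k)\mathbf u_t'(k)$ is a principal submatrix of $\Gamma_K=U_K\hat R(K)U_K'$. Proposition 1 therefore gives

$$\Gamma_k-I=\mathcal O(\tau/\sqrt K),\qquad\Gamma_k^{-1}=\mathcal O(1). \tag{4.2}$$

For $t\le n$ and $J\subset\{1,\dots,K\}$, define

$$Z_{t,i}=\frac1{\sqrt N}\sum_{r=K}^{t-1}u_{r,i}e_{r+1},\qquad W_t(J)=\sum_{i\in J}u_{t,i}Z_{t,i},$$

where empty sums are zero. Both variables are $\mathcal F_t$-measurable, and $Z_{t,i}=\mathcal O(1)$ by (4.1). Write $W_t(k)$ for $W_t(\{1,\dots,k\})$. The next lemma is the only decoupling step in the proof.

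**Lemma 3.** *Under (K.1), (K.3) and (K.4), uniformly in $K\le t\le n$, $J$ and $k$,*

$$W_t(J)=\mathcal O\big(\sqrt{\#J}\big), \tag{4.3}$$

$$\big\|\sqrt N s_n(k)-W_n(k)\big\|_2=\sqrt{\ell(k)}\,(1+O(\tau)). \tag{4.4}$$

**Proof.** Let $m=\lceil\sqrt N\rceil$ and $\nu=\#J$. Put

$$u=(u_{t,i})_{i\in J},\qquad Z=(Z_{t,i})_{i\in J},\qquad z=(Z_{t-m,i})_{i\in J}.$$

Split $u=u^++u^-$, where $u^-=E(u\mid\mathcal F_{t-m})$. The vector $u^+$ is linear in $e_{t-m+1},\dots,e_t$, so it is independent of $\mathcal F_{t-m}$, and in particular of $z$.

Each coordinate of $E(\mathbf x_t(K)\mid\mathcal F_{t-m})$ is a linear form with variance at most $\sum_{j>m-K}b_j^2\le C/m$, by Remark 1. Hence $u^-=\mathcal O(\sqrt{K/m})=\mathcal O(\tau)$. Also, $u$ and $z$ are $\mathcal O(\sqrt\nu)$, while (4.1) and (2.1) give $Z-z=\mathcal O(\sqrt{Km/N})=\mathcal O(\tau)$. Therefore

$$W_t(J)=z'u^++z'u^-+(Z-z)'u=z'u^++\mathcal O(\tau\sqrt\nu). \tag{4.5}$$

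Given $\mathcal F_{t-m}$, the variable $z'u^+$ is a linear form. Since $\operatorname{Cov}(u^+)+\operatorname{Cov}(u^-)=I$, its conditional variance satisfies

$$(1-C\tau^2)|z|^2\le z'\operatorname{Cov}(u^+)z\le|z|^2. \tag{4.6}$$

Applying (4.1) conditionally gives $\|z'u^+\|_p\le C_p\|z\|_p$. With (4.5), this proves (4.3).

Now take $t=n$ and $J=\{1,\dots,k\}$. Orthogonality of martingale differences gives $E|z|^2=k(1-m/N)$, so $E(z'u^+)^2=k(1+O(\tau^2))$ by (4.6). Split $s_n(k)=s^++s^-$ in the same way as $u$. By independence,

$$E\big(s_n(k)z'u^+\big)=(Ez)'E(s^+u^+)+E(s^-z)'Eu^+=0,$$

because $Ez=Eu^+=0$. Thus $E(\sqrt Ns_n(k)-z'u^+)^2=N\rho_k+k(1+O(\tau^2))$, and (4.4) follows from (4.5). $\square$

**Proof of Proposition 2.** Fix $k$ and put

$$Z=(Z_{n,1},\dots,Z_{n,k})',\qquad Y=\frac1{\sqrt N}\sum_t\mathbf u_t(k)s_t(k),\qquad V=\Gamma_k^{-1}(Z+Y)-Z .$$

After a shift of the time index, Lemma 2 gives, uniformly in $i\ge0$,

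$$\sum_t\big(x_{t-i}s_t(k)-Ex_{t-i}s_t(k)\big)=\mathcal O(\sqrt{N\rho_k}). \tag{4.7}$$

For $i<k$ the expectations vanish by (2.3), so $Y=\mathcal O(\sqrt{k\rho_k})$. Since $Z=\mathcal O(\sqrt k)$, (4.2) yields

$$V=\Gamma_k^{-1}\big((I-\Gamma_k)Z+Y\big)=\mathcal O(\tau+\sqrt{k\rho_k}). \tag{4.8}$$

In particular, $Y$ and $V$ are $\mathcal O(1)$ by (2.4).

We have $x_{t+1}+\mathbf x_t'(k)\mathbf a(k)=e_{t+1}+s_t(k)$. The least squares regression of this variable on $\mathbf u_t(k)$ has the same residuals and the same forecast error as the AR($k$) fit. Its coefficient vector is $(Z+V)/\sqrt N$. Hence

$$D(k)=\sqrt Ns_n(k)-W_n(k)-\mathbf u_n'(k)V, \tag{4.9}$$

$$N\hat\sigma_k^2=\sum_t(e_{t+1}+s_t(k))^2-(Z+Y)'(Z+V). \tag{4.10}$$

*Proof of (2.7) and (2.8).* By Cauchy–Schwarz, (4.8) and (2.1),

$$\mathbf u_n'(k)V=\mathcal O(\tau\sqrt k+k\sqrt{\rho_k})=\mathcal O\big(\tau\sqrt{\ell(k)}\big).$$

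So (2.7) follows from (4.9) and (4.4). For $j<k$, (4.3) and (2.3) give

$$W_n(k)-W_n(j)=W_n(\{j+1,\dots,k\})=\mathcal O(\sqrt{k-j}),\qquad s_n(k)-s_n(j)=\mathcal O(\sqrt{\rho_j-\rho_k}).$$

Together with (4.9), these prove (2.8).

*Proof of (2.9).* By (4.1), $\sum_ts_t(k)e_{t+1}=\mathcal O(\sqrt{N\rho_k})$. Multiplying (4.7) by $a_{i+1}(k)-a_{i+1}$, summing over $i$ and using (2.4), we get $\sum_ts_t^2(k)=N\rho_k+\mathcal O(\sqrt{N\rho_k})$. Since $Y,V=\mathcal O(1)$, (4.10) becomes

$$N\hat\sigma_k^2=\sum_te_{t+1}^2+N\rho_k-|Z|^2+\mathcal O\big(\sqrt{\ell(k)}\big).$$

Summing the increments $Z_{t+1,i}^2-Z_{t,i}^2$ over $t$ and $i\le k$ gives

$$|Z|^2=\operatorname{tr}\Gamma_k+\frac1N\sum_t|\mathbf u_t(k)|^2(e_{t+1}^2-1)+\frac2{\sqrt N}\sum_tW_t(k)e_{t+1}.$$

The first term is $k+\mathcal O(\sqrt k)$ by (4.2). The second is $\mathcal O(k/\sqrt N)$ by (4.1). The third is $\mathcal O(\sqrt k)$ by (4.1) and (4.3). Thus $|Z|^2=k+\mathcal O(\sqrt k)$, and (2.9) follows. $\square$

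**Proof of Theorem 1.** By (K.5) and (2.2), $\rho_j>0$ for every $j$. Since $\ell_*\ge\min(j,N\rho_j)$ for every $j$, we have $\ell_*\to\infty$. Also $k^*\le\ell_*\le\ell(1)\le CN$.

*Step 1: a common form for the criteria.* By (4.1), $\sum_te_{t+1}^2=N+\mathcal O(\sqrt N)$. Hence (2.9), (2.4) and $k^2\le N$ give

$$\hat\sigma_k^2=1+\mathcal O\big(N^{-1/2}+\ell(k)/N\big)=1+\mathcal O(1/k),\qquad \tilde\sigma_K^2=1+\mathcal O(1/K).$$

Each of $Ne^{\mathrm{AIC}(k)}$, $N\,\mathrm{FPE}(k)$, $S_n(k)$ and $N\,\mathrm S_p(k)$ equals $(N+2k+O(K^2/N))\hat\sigma_k^2$. Moreover, $\mathrm C_p(k)+N\tilde\sigma_K^2=N\hat\sigma_k^2+2k\tilde\sigma_K^2$. All five expressions are therefore $N\hat\sigma_k^2+2k+\mathcal O(1)$. By (2.9), in each case $\hat k$ minimizes a function of the form

$$\ell(k)+X_k,\qquad X_k=\mathcal O\big(\sqrt{\ell(k)}\big). \tag{4.11}$$

*Step 2: localization.* Write $\hat\ell=\ell(\hat k)$. Since $k\le\ell(k)$, Lemma 1 gives $\Lambda=\mathcal O(1)$ with $|X_k|\le\Lambda\ell(k)^{3/4}$ for all $k$. Comparing (4.11) at $\hat k$ and $k^*$, we find

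$$0\le\hat\ell-\ell_*\le2\Lambda\hat\ell^{\,3/4}.$$

If $\hat\ell>2\ell_*$, this forces $\hat\ell\le(4\Lambda)^4$. Thus always $\hat\ell\le2\ell_*+(4\Lambda)^4$, and so

$$\hat\ell=\mathcal O(\ell_*),\qquad\hat\ell-\ell_*=\mathcal O(\ell_*^{3/4}). \tag{4.12}$$

Assumption (K.6) with $\xi=1/8$ implies, for every $k\le K$,

$$|k-k^*|\le\ell_*^\theta+C\ell_*^{1/8}(\ell(k)-\ell_*).$$

The definition of $\ell$ gives $d(k^*,k)\le2|k-k^*|+\ell(k)-\ell_*$. Put $\beta=\max(\theta,7/8,1-2\eta)<1$. From (4.12) and $\tau\le C\ell_*^{-\eta}$ we conclude that

$$d(k^*,\hat k)=\mathcal O(\ell_*^\beta),\qquad\tau^2\hat\ell=\mathcal O(\ell_*^\beta). \tag{4.13}$$

*Step 3: substitution of the selected order.* Let $\kappa=(1-\beta)/4$. Apply Lemma 1 to (2.8) with $j=k^*$ and $\varepsilon=\kappa$, and evaluate the resulting bound at $\hat k$. For some $\Lambda'=\mathcal O(1)$, (4.12) and (4.13) give

$$|D(\hat k)-D(k^*)|\le\Lambda'\hat\ell^{\,\kappa}\Big(\sqrt{d(k^*,\hat k)}+2\tau\sqrt{\hat\ell}\Big)=\mathcal O(\ell_*^{\kappa+\beta/2})=\mathcal O(\ell_*^{1/2-\kappa}).$$

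Since $\kappa\le\eta$, (2.7) now yields $ED^2(\hat k)=\ell_*(1+O(\ell_*^{-\kappa}))$. Finally, $D(\hat k)$ is $\mathcal F_n$-measurable and hence independent of $e_{n+1}$. Therefore

$$E\big(x_{n+1}-\hat x_{n+1}(\hat k)\big)^2-1=\frac{ED^2(\hat k)}N=L_n(k^*)\big(1+O(\ell_*^{-\kappa})\big).\qquad\square$$

## 5. Discussion and concluding remarks

(1) *Use of the assumptions.* Condition (K.2) enters only in the proof of (2.6), and (K.5) only ensures that $\ell_*\to\infty$. The lower bound in (K.4) is not used. Condition (K.6) is needed only for $\xi=1/8$; we do not claim that it can be dropped.

(2) *Other penalties.* Suppose that the factor $2$ in AIC is replaced by a constant $\lambda>1$. Step 1 then gives (4.11) with $\ell$ replaced by $\ell_\lambda(k)=(\lambda-1)k+N\rho_k$. This function is within constant factors of $\ell$, and $d(j,k)\le\lambda|j-k|+|\ell_\lambda(j)-\ell_\lambda(k)|$. If (K.6) holds for $\ell_\lambda/N$ and its minimizer $k_\lambda^*$, Steps 2 and 3 apply with changed constants. They give (3.1) with denominator $L_n(k_\lambda^*)$, which is Corollary 1 of [9].

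(3) *Sources of the arguments.* Apart from elementary facts, the results used without proof are Burkholder's inequality, Wiener's theorem and the volume bound for nets. Several of the arguments that we did prove are adapted from earlier work:

- The expansion of the criterion around $L_n$ is Shibata's [13].
- Comparing the forecasts at $\hat k$ and $k^*$, and separating the last $\sqrt n$ innovations, are ideas of Ing and Wei [8, 9].
- The covering argument for (2.6) follows Findley and Wei [5] and Ing and Wei [8]. The passage from a polynomial bound to a uniform one is also in [8].
- Lemma 2 is a form of the moment bounds of Whittle [15] and Findley and Wei [4].
- The martingale expansion of $|Z|^2$ appears in Lee and Karagrigoriou [11] and in [9].
- Orthonormalizing the lags is classical; see Berk [2]. So is bounding a Toeplitz matrix by trigonometric sums; see Meckes [12] and Xiao and Wu [16] for random matrices.
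- Polynomial rates in probability for independent realizations were obtained in [10].

Our contribution is the way these tools are combined. The spectral-norm bound reduces same-realization prediction to the bilinear form $W_t$, Lemma 3 supplies all three estimates of Proposition 2, and Lemma 1 transfers those estimates to the selected order.

## References

[1] Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19** 716–723.

[2] Berk, K. N. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* **2** 489–502.

[3] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[4] Findley, D. F. and Wei, C.-Z. (1993). Moment bounds for deriving time series CLT's and model selection procedures. *Statist. Sinica* **3** 453–480.

[5] Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models. *J. Multivariate Anal.* **83** 415–450.

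[6] Huang, H.-H., Ing, C.-K. and Yu, S.-H. (2023). Negative moment bounds for sample autocovariance matrices of stationary processes driven by conditional heteroscedastic errors and their applications. arXiv:2301.07476.

[7] Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.* **35** 1238–1277.

[8] Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. *J. Multivariate Anal.* **85** 130–155.

[9] Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33** 2423–2474.

[10] Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

[11] Lee, S. and Karagrigoriou, A. (2001). An asymptotically optimal selection of the order of a linear process. *Sankhyā Ser. A* **63** 93–106.

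[12] Meckes, M. W. (2007). On the spectral norm of a random Toeplitz matrix. *Electron. Comm. Probab.* **12** 315–325.

[13] Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8** 147–164.

[14] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

[15] Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

[16] Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.

[17] Zygmund, A. (1959). *Trigonometric Series* **1**, 2nd ed. Cambridge Univ. Press.
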